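# THE PRICE OF BEING TASK-AGNOSTIC: LABEL COHERENCE VERSUS FEATURE LEARNING IN TABULAR IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An in-context learner can be asked for the probability of an event in two ways. It can predict the label and add up the classes in the event, or it can predict after the support labels have been recoded as yes/no. We call the gap between the answers, averaged over queries and maximized over labelings and events, the learner's **incoherence** δ. Averaging labels with fixed probability weights has δ = 0, but it cannot learn features. We determine how much incoherence feature learning costs with $n$ support rows and $K\ge3$ possible labels. First, every learner with incoherence at most $\delta\ge1/n$ is within mean squared error $O(\delta\log(e/\delta)\log n)$ of a single linear smoother with signed, label-independent weights. Second, for i.i.d. rows, fixed $K$ and any class of pseudo-dimension at most $n^{1/3}$, we construct a learner that points only to observed labels, competes with the class in Brier score, and has expected incoherence $O(1/\log n)$. The construction is not efficient. Third, on the Boolean hidden-coordinate problem with fixed $K$ and between $\log_2n+2$ and $\exp(n^{1/3})$ features, the least achievable sum of error and incoherence is $\Theta(1/\log n)$. Finally, a polynomial-time learner whose incoherence and error on every coordinate both vanish would solve the open problem of learning juntas.

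## 1 INTRODUCTION

Tabular foundation models predict a query label from a labeled support set in one forward pass (Hollmann et al., 2025; Qu et al., 2026). The POINT head (Anonymous, 2027) aims to make this operation task-agnostic. It outputs one distribution over support rows, and every class probability or regression mean is read from that distribution. The same paper proves that its advantage over kernel methods comes from letting the weights depend on the support labels. When the target is one unknown coordinate among $d\gg n$, all label-independent weights fail.

These two properties pull in different directions. If the weights depend on the labels, then merging two classes or thresholding a target changes the weights. The model may then give two different probabilities to one event on one table. Sharing a head does not prevent this, and the POINT paper does not claim that it does. The question it leaves is: *can a learner discover features from the labels and still give the same answer however the task is encoded?*

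With exact agreement the answer is no, since the predicted probability becomes an additive function of the positively labeled rows. The real issue is approximate agreement on typical queries. We show that incoherence can tend to zero while features are learned, but only at a logarithmic rate. Our contributions are the following.

- **Rigidity.** On any covariates, a learner whose incoherence is $o(1/(\log n\log\log n))$ agrees asymptotically with a label-independent linear smoother (Theorem 4.1). Squared-error lower bounds for such smoothers therefore apply to it, whatever its architecture or pretraining.
- **Coherent learning.** For fixed $K$ and i.i.d. rows, every class of moderate pseudo-dimension can be learned by a pointer with expected incoherence $O(1/\log n)$ (Theorem 4.2). The method averages penalized likelihood fits over a geometric range of penalties.
- **Sharpness and hardness.** A coherent learner that learns several concepts also learns every Boolean function of them (Theorem 4.3). This makes the rate $1/\log n$ optimal on the hidden-coordinate problem. It also shows that vanishing incoherence in polynomial time is at least as hard as learning juntas.

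## 2 RELATED WORK

**Label-independent weighting.** Separations between linear smoothers and adaptive estimators are classical (Donoho & Johnstone, 1998; Hayakawa & Suzuki, 2020). Anonymous (2027) proves one for pointer heads. Nguyen et al. (2026) test whether one set of weights explains a pretrained tabular model's predictions for all labelings. Theorem 4.1 derives approximate weights of this kind from a consistency property that involves no weights. Arbel et al. (2025) study equivariance under permutations of the classes. We also allow classes to be merged.

**Exact and approximate additivity.** The exact case parallels the characterization of linear opinion pools (Aczél & Wagner, 1980; McConway, 1981). Kalton & Roberts (1983) prove that a nearly additive real set function is uniformly close to an additive one. Their theorem covers learners that are coherent at every query. Averaging over queries makes the set function vector-valued, and our results show that a dimension-free bound then fails, even for probabilities. Logarithmic gaps between quasi-linear and linear maps on Hilbert spaces go back to Enflo et al. (1975) and Kalton & Peck (1979). The doubling step in Appendix A.2 follows the idea of the former paper.

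**Loss minimization and self-correction.** The residual of a good predictor is nearly orthogonal to simple tests (Trevisan et al., 2009). Błasiok et al. (2024) use this to show that loss minimization gives multicalibration at most network sizes. Combining near-minimizers across scales to obtain an almost linear map is an idea from real interpolation (Jawerth et al., 1986). Our learner joins these two ideas to compare runs on different labelings. Theorem 4.3 uses the self-correction of Blum et al. (1993).

## 3 COHERENCE ACROSS LABEL ENCODINGS

### 3.1 LEARNERS AND POINTERS

Fix support covariates $x_1,\dots,x_n$ with $n\ge2$, a query law $\mu$, and a label set $[K]$ with $K\ge3$. A **learner** assigns to each labeling $y\in[K]^n$ and query $x$ a distribution $P_y(\cdot\mid x)$ on $[K]$. It is measurable in $x$ and may depend on the support covariates in any way. It is a **pointer** if
$$P_y(B\mid x)=\sum_{i:\,y_i\in B}p_i$$
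for probability weights $p_i$, which may depend on $x$ and $y$.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms in $L^1(\mu)$ and $L^2(\mu)$. The letters $C$ and $c$ denote positive absolute constants, and logarithms are natural unless a base is shown.

### 3.2 ONE EVENT, TWO ENCODINGS

For $A\subseteq[n]$, give label 1 to the rows in $A$ and label 2 to the others. Let $F(A)(x)$ be the probability that the learner then assigns to label 1. The **incoherence** of the learner is
$$\delta=\max_{y\in[K]^n}\ \max_{B\subseteq[K]}\ \big\|P_y(B\mid\cdot)-F(\{i:y_i\in B\})\big\|_1. \tag{1}$$
No query labels enter this definition.

Small δ gives agreement under every recoding $\phi:[K]\to[K]$. Indeed, $P_{\phi\circ y}(B\mid\cdot)$ and $P_y(\phi^{-1}B\mid\cdot)$ are compared with the same binary task, so they differ by at most $2\delta$. Integrating over level sets gives the same bound for the predicted mean of any $[0,1]$-valued function of the recoded label.

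Two stronger requirements leave no room for adaptation.

**Proposition 3.1 (Two rigid cases).**

(i) *If $K\ge n$, there are label-independent probability weights $w_i(x)$ with $\|F(A)-\sum_{i\in A}w_i\|_1\le\delta$ for all $A$.*

(ii) *If the difference in (1) is at most δ at every query, there are label-independent real weights with $|F(A)-\sum_{i\in A}w_i|\le135\delta$ for all $A$, at every query.*

The remaining case has fewer labels than rows and measures agreement on average.

### 3.3 A MULTISCALE POINTER

Let $\mathcal H$ be a countable class of $[0,1]$-valued functions with pseudo-dimension at most $v\ge1$. Fix an integer $L\ge1$. A **program** is a finite list of instructions of four kinds:

1. *Feature:* the scalar function $\lfloor nh\rfloor/n$, for some $h\in\mathcal H$.
2. *Base:* the predictor that is uniform on a nonempty subset of $[K]$.
3. *Read:* the scalar function $p(B\mid\cdot)$, for an earlier predictor $p$ and an event $B$.
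4. *Tilt:* the predictor
$$p'(b\mid x)\propto p(b\mid x)\exp\big(\eta\,T(x)\mathbf 1[b\in B]\big),$$
where $p$ is an earlier predictor, $B$ is an event, $T$ is the difference of two earlier scalar functions, and $\eta\in\{\pm2^{-j}:0\le j<L\}$.

A program ends with a predictor $p$, and $|p|$ denotes its number of instructions. It is *admissible* for $y$ if the support of $p(\cdot\mid x)$ is the set of labels occurring in $y$. For $t=1,\dots,L$, put $\lambda_t=4^{-L-t}$ and let $p^t$ be an admissible minimizer of
$$-\frac1n\sum_{i=1}^n\log p(y_i\mid x_i)+\lambda_t|p|. \tag{2}$$
Only finitely many objective values lie below any bound, so a minimizer exists. Ties are broken by a fixed enumeration. The learner outputs
$$P_y=\frac1L\sum_{t=1}^Lp^t. \tag{3}$$

This is a pointer, obtained by splitting each class probability evenly among its rows. A Euclidean head of width $K$ represents it exactly. Take one-hot keys, and give the query the coordinate $\frac12\log(P_y(b\mid x)/n_b)$ for each class $b$ that occurs $n_b\ge1$ times.

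## 4 WHY COHERENCE HAS A LOGARITHMIC PRICE

Complete proofs are in Appendix A.

### 4.1 COHERENT LEARNERS ARE NEARLY LABEL-INDEPENDENT

**Theorem 4.1 (Rigidity).** *Fix any support covariates and query law. Suppose a learner has incoherence at most δ, where $1/n\le\delta\le1$. Then there are real weights $w_1(x),\dots,w_n(x)$ such that, for every labeling $y$ and event $B$,*
$$\Big\|\,2P_y(B\mid\cdot)-1-\sum_{i=1}^nw_i\,\sigma_i\Big\|_2^2\le C\,\delta\log(e/\delta)\log n, \tag{4}$$
*where $\sigma_i=1$ if $y_i\in B$ and $\sigma_i=-1$ otherwise.*

The weights are the same for all labelings. Consider any task distribution in which the query covariate has law $\mu$ and is independent of the support. By the triangle inequality, the learner can improve on the root mean squared error of the best linear smoother by at most the square root of the bound in (4).

The proof forms normalized sums of independent labelings. Each quadrupling of the number of summands adds $O(\delta\log(e/\delta))$ to the mean squared discrepancy. After $O(\log n)$ steps the sum is so nearly Gaussian that only the linear part of the learner can be recovered from it.

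### 4.2 FEATURE LEARNING WITH VANISHING INCOHERENCE

For an event $B$ and a function $g$ of the covariates, write $R_B(g)=\mathbb E\,(g(X)-\mathbf 1[Y\in B])^2$ for the Brier risk.

**Theorem 4.2 (Coherent agnostic learning).** *Let $\mathcal H$ be a countable class of $[0,1]$-valued functions with pseudo-dimension at most $v\ge1$. Put $V=K+v\log n$, assume $n\ge2V$, and take $L=\lceil\frac14\log_4(n/V)\rceil$. Let the support rows and the query be i.i.d. from any distribution with covariate law $\mu$. Then the pointer (3) satisfies*
$$\mathbb E\,\delta\le\frac{C\sqrt{\log K}}{\log(n/V)} \tag{5}$$
*and*
$$\mathbb E\max_{B\subseteq[K]}\Big[R_B\big(P_y(B\mid\cdot)\big)-\inf_{h\in\mathcal H}R_B(h)\Big]\le C\sqrt{\log K}\,\Big(\frac Vn\Big)^{1/4}. \tag{6}$$

The incoherence in (5) is still a maximum over all labelings, including those unrelated to the data distribution. The learner does not need to know $\mu$.

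For fixed $K$ and $v\le n^{1/3}$, the incoherence is $O(1/\log n)$ and the excess risk is polynomially small. The theorem also covers regression targets divided into $K\le n^{1-\alpha}$ bins, for fixed $\alpha>0$. If $v\log n\le n^{1-\alpha}$ as well, the incoherence is $O_\alpha(1/\sqrt{\log n})$. By Proposition 3.1, this possibility disappears at $K=n$.

A fit at a single penalty can be incoherent, because a feature may be worth its cost under one encoding and not under another. The total size of these disagreements across penalties is bounded, and disagreements at distant penalties are nearly orthogonal. Averaging $L$ fits therefore reduces them to $O(\sqrt{\log K}/L)$.

### 4.3 COHERENCE TRANSFERS WHAT HAS BEEN LEARNED

For a Boolean function $g$ of the covariates, write $F(g)=F(\{i:g(x_i)=1\})$ and $\operatorname{err}(g)=\|F(g)-g\|_1$. This is the probability of a mistake when a label is sampled from the prediction.

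**Theorem 4.3 (Closure under composition).** *Fix any support covariates and query law, and a learner with incoherence δ. For all Boolean functions $h_1,\dots,h_k$ and every $\Gamma:\{0,1\}^k\to\{0,1\}$,*
$$\operatorname{err}\big(\Gamma(h_1,\dots,h_k)\big)\le2\sum_{j=1}^k\operatorname{err}(h_j)+(50k+28)\,\delta. \tag{7}$$
*For a uniformly random $\Gamma$, the mean error is at most $\sum_j\operatorname{err}(h_j)+(25k+1)\delta$.*

The loss is linear in $k$, although $\Gamma$ has $2^k$ entries.

## 5 THE HIDDEN-COORDINATE PROBLEM

We now take the Boolean separation example of Anonymous (2027, Proposition A.7). All covariates are independent and uniform on $\{0,1\}^d$. The label is coordinate $J$, with $J$ uniform on $[d]$. Let $\bar\varepsilon$ be the learner's error and $\bar\delta$ its incoherence, both averaged over episodes. Guessing gives $\bar\varepsilon=1/2$.

**Corollary 5.1 (The optimal trade-off).**

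(i) *If $d\ge k:=\lceil\log_2n\rceil+1$, every learner satisfies $\bar\varepsilon+26\bar\delta\ge1/(4k)$.*

(ii) *If $K$ is fixed, $d\le\exp(n^{1/3})$ and $n$ is large, some pointer has $\bar\varepsilon=O(n^{-1/16})$ and $\bar\delta=O(1/\log n)$.*

(iii) *Fix $\gamma>0$. For large $n$, every learner with $1-2\bar\varepsilon\ge\sqrt{n/d}+\gamma$ has $\bar\delta\ge c_\gamma/(\log n\log\log n)$.*

(iv) *If $K\ge n$, every learner satisfies $1-2\bar\varepsilon\le\sqrt{n/d}+2\bar\delta$.*

Parts (i) and (ii) show that the optimal value of $\bar\varepsilon+\bar\delta$ is $\Theta(1/\log n)$ in their common range. Part (iii) says that, when $d\gg n$, any constant advantage over guessing costs almost as much. Parts (ii) and (iii) together show that the factor $\log n$ in Theorem 4.1 cannot be replaced by $o(\log n/\log\log n)$.

A $k$-junta is a Boolean function that depends on at most $k$ of the $d$ coordinates.

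**Corollary 5.2 (A computational barrier).** *Suppose a learner uses $n\le d^{O(1)}$ rows and runs in time $d^{O(1)}$. Suppose that, as $d\to\infty$, its expected incoherence and its largest expected error on a single coordinate both tend to zero. Then, for every fixed $k$, the same algorithm learns all $k$-juntas under the uniform distribution with error tending to zero.*

The exponent of the running time would not depend on $k$. Whether such an algorithm exists is a long-standing open problem (Blum, 2003). The known general algorithms take time $d^{\Theta(k)}$ (Mossel et al., 2004; Valiant, 2015). If none exists, no polynomial-time in-context learner can be both asymptotically accurate on single features and asymptotically coherent.

## 6 CONCLUSION

A shared output head lets one model serve many tasks, but it does not make the model's answers agree across them. With a fixed number of labels, agreement on typical queries is statistically compatible with feature learning, and the optimal rate on the hidden-coordinate problem is $1/\log n$. Agreement at every query, or with as many labels as rows, forces label-independent weights. Some disagreement between label encodings is therefore a necessary cost of outperforming kernel methods.

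## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been machine-checked.

## A PROOFS

### A.1 CONSEQUENCES OF COHERENCE

We use the following theorem of Kalton & Roberts (1983). Let $\nu:2^{[n]}\to\mathbb R$ satisfy $\nu(\emptyset)=0$ and $|\nu(A\cup A')-\nu(A)-\nu(A')|\le\theta$ for all disjoint $A,A'$. Then there are reals $\omega_i$ with $|\nu(A)-\sum_{i\in A}\omega_i|\le45\theta$ for all $A$.

**Lemma A.1.** *Suppose the incoherence is at most $\delta\le1$.*

(a) *For disjoint $A,A'$, $\ \|F(A\cup A')-F(A)-F(A')\|_1\le3\delta$.*

(b) *Each of $\|F(\emptyset)\|_1$, $\|F([n])-1\|_1$ and $\|F(A)+F(A^c)-1\|_1$ is at most δ.*

(c) *If $A\triangle A'\subseteq R$, then $|F(A)-F(A')|\le F(R)+\xi$ pointwise, for some $\xi\ge0$ with $\|\xi\|_1\le12\delta$.*

(d) *If $R$ is a random set with $\Pr(i\in R)\le\eta$ for every $i$, then $\mathbb E\|F(R)\|_1\le C(\eta+\delta)$.*

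*Proof.* (a) Label $A$, $A'$ and the remaining rows by 1, 2 and 3. Apply (1) to the events $\{1\}$, $\{2\}$ and $\{1,2\}$.

(b) Apply (1) to the binary labeling of $A$, with the events $\emptyset$, $[K]$ and $[K]\setminus\{1\}$.

(c) We have $A\setminus R=A'\setminus R$. Up to two errors of type (a), therefore, $F(A)-F(A')$ equals $F(A\cap R)-F(A'\cap R)$. Both terms are nonnegative. Since $F\ge0$, each is at most $F(R)$ up to one more error of type (a).

(d) Put $\nu(A)=\int F(A)\,d\mu$ for nonempty $A$, and $\nu(\emptyset)=0$. By (a), the Kalton–Roberts theorem applies with $\theta=3\delta$. Evaluating on $\{i:\omega_i>0\}$ shows that the positive weights sum to at most $1+135\delta$. Hence $\mathbb E\,\nu(R)\le\eta(1+135\delta)+135\delta$. The case $R=\emptyset$ adds at most δ. ∎

*Proof of Proposition 3.1.* (i) Take $y_i=i$. Put $w_i=P_y(\{i\}\mid\cdot)$ for $i<n$ and $w_n=P_y(\{n,\dots,K\}\mid\cdot)$. Apply (1) with $B=A$, adding the labels above $n$ to $B$ when $n\in A$.

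(ii) Parts (a) and (b) of Lemma A.1 now hold pointwise. At each query, apply the Kalton–Roberts theorem to $F$, with its value at $\emptyset$ reset to zero. ∎

### A.2 RIGIDITY

*Proof of Theorem 4.1.* For $\sigma\in\{\pm1\}^n$ define the function of the query
$$H(\sigma)=F(\{i:\sigma_i=1\})-F(\{i:\sigma_i=-1\}).$$
It is odd in $\sigma$, and $|H|\le1$.

**Step 1: extend to real labels.** For $z\in[-1,1]^n$, let $\bar H(z)=\mathbb E\,H(\sigma)$, where the $\sigma_i$ are independent signs with means $z_i$. This function is multilinear, odd and bounded by one. We claim that
$$\big\|2\bar H\big(\tfrac{z+z'}2\big)-\bar H(z)-\bar H(z')\big\|_1\le24\delta. \tag{8}$$

Two uses of Lemma A.1(a) put $F(A)+F(A')$ within $6\delta$ of $F(A\cup A')+F(A\cap A')$. Thus $\sigma+\sigma'=\tau+\tau'$ implies
$$\|H(\sigma)+H(\sigma')-H(\tau)-H(\tau')\|_1\le24\delta.$$
Draw $\sigma,\sigma'$ independently with means $z,z'$. Obtain $\tau,\tau'$ by swapping their entries independently in each coordinate with probability $1/2$. Each of $\tau,\tau'$ has independent coordinates with means $(z+z')/2$. Taking expectations gives (8).

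If $z,z'$ agree outside $R$, couple the signs to agree there. Lemma A.1(c) gives
$$\|\bar H(z)-\bar H(z')\|_1\le2\|F(R)\|_1+24\delta. \tag{9}$$

Let $M$ be the least power of two with $M^2\ge8\log(e/\delta)$. Fix an odd $C^2$ function $\chi:\mathbb R\to[-1,1]$ with bounded first and second derivatives and with $\chi(t)=t$ for $|t|\le1/2$. For $z\in\mathbb R^n$ define
$$G(z)=M\,\bar H\big(\chi(z_1/M),\dots,\chi(z_n/M)\big).$$
Then $G$ is odd and $|G|\le M$. The first and second partial derivatives of a multilinear function bounded by one on the cube are bounded by one. Hence $|\partial_i\partial_jG|\le C$.

**Step 2: add independent labelings.** Let $\rho$ be a distribution on $\{\pm1\}^n$ that is symmetric under $\sigma\mapsto-\sigma$. Draw $\sigma^1,\sigma^2,\dots$ from $\rho$ and $X$ from $\mu$, all independently. Put
$$Z_k=\frac1{\sqrt k}\sum_{j\le k}\sigma^j,\qquad W_k=\frac1{\sqrt k}\sum_{j\le k}H(\sigma^j)(X),\qquad e_k=G(Z_k)(X)-W_k.$$
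We show that
$$\mathbb E\,e_1^2\le CM^2\delta,\qquad \mathbb E\,e_{4k}^2\le\mathbb E\,e_k^2+CM^2\delta. \tag{10}$$

Taking $z'=0$ in (8) gives $\|\bar H(z/2)-\bar H(z)/2\|_1\le12\delta$. Iterating gives $\|\bar H(\sigma/M)-H(\sigma)/M\|_1\le24\delta$. So $\mathbb E|e_1|\le24M\delta$. Since $|e_1|\le M+1$, the first bound follows.

For the second, write $Z_{4k}=\frac12\sum_{a=1}^4Z^{(a)}$ with independent copies $Z^{(a)}$ of $Z_k$. Let $e^{(a)}$ be the corresponding copies of $e_k$, all at the same query $X$. Then $e_{4k}=D+\bar e$, where
$$D=G(Z_{4k})-\tfrac12\sum_aG(Z^{(a)}),\qquad \bar e=\tfrac12\sum_ae^{(a)}.$$
Given $X$, the $e^{(a)}$ are independent and symmetric. Hence $\mathbb E\,\bar e^2=\mathbb E\,e_k^2$.

Let $R$ be the set of rows at which one of the five vectors $Z_{4k},Z^{(1)},\dots,Z^{(4)}$ exceeds $M/2$ in absolute value. Hoeffding's inequality gives $\Pr(i\in R)\le10e^{-M^2/8}\le10\delta$. Set all five vectors to zero on $R$. By (9) and Lemma A.1(d), this changes $D$ by at most $CM\delta$ in expected absolute value.

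On the modified vectors $\chi$ acts as the identity. Three uses of (8) compare $\bar H$ at the average of four vectors with the average of its values. One more use, with $z'=0$, doubles the argument. So the modified $D$ has norm at most $CM\delta$, and
$$\mathbb E|D|\le CM\delta,\qquad |D|\le3M.$$

Next, $|\bar e|\le2M+|W_{4k}|$. The Hoeffding and Cauchy–Schwarz inequalities give
$$\mathbb E\big[|W_{4k}|\mathbf 1\{|W_{4k}|>M\}\big]\le\sqrt2\,e^{-M^2/4}\le2\delta.$$
Therefore $\mathbb E|D\bar e|\le3M\,\mathbb E|D|+6M\delta\le CM^2\delta$. Also $\mathbb E D^2\le3M\,\mathbb E|D|\le CM^2\delta$. This proves (10).

Let $k$ be the least power of four that is at least $n^6$. Then
$$\mathbb E\,e_k^2\le CM^2\delta\log n. \tag{11}$$

**Step 3: extract the linear part.** Fix a query $x$. Let $w(x)$ be the minimum-norm least-squares coefficient vector of $H(\sigma)(x)$ on $\sigma$ under $\rho$. Let $u(\sigma)=H(\sigma)(x)-w(x)\cdot\sigma$ be the residual, and put $s_x^2=\mathbb E\,u^2$. Then $\mathbb E\,u=0$ by symmetry, and $\mathbb E[u(\sigma)\sigma]=0$.

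Let $U=k^{-1/2}\sum_{j\le k}u(\sigma^j)$. Conditionally on $X=x$,
$$\mathbb E\,U^2=\mathbb E[W_kU]=s_x^2,\qquad \mathbb E[G(Z_k)U]=\sqrt k\;\mathbb E[u(\sigma^1)G(Z_k)].$$
Expand $G$ around $Z_k-\sigma^1/\sqrt k$, which is independent of $\sigma^1$. The constant and linear terms have zero expectation against $u(\sigma^1)$. The remainder is at most $Cn^2/k$. Thus $|\mathbb E[G(Z_k)U]|\le Cs_x/n$.

Since $W_k=G(Z_k)-e_k$, the Cauchy–Schwarz inequality gives
$$s_x\le\mathbb E[e_k^2\mid X=x]^{1/2}+C/n.$$
Square, average over $x$, and use (11) and $\delta\ge1/n$. We obtain
$$\mathbb E_{\sigma\sim\rho}\|H(\sigma)-w\cdot\sigma\|_2^2\le C\delta\log(e/\delta)\log n. \tag{12}$$

**Step 4: use one set of weights.** The squared error in (12) is even in $\sigma$. So for every $\rho$, symmetric or not, some $w\in L^2(\mu;\mathbb R^n)$ satisfies (12). The left side is convex in $w$, and affine in $\rho$ on a finite-dimensional simplex. The minimax theorem (Fan, 1953) gives one $w$ that satisfies the bound for every $\sigma$, after enlarging $C$.

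Finally, let $\sigma$ encode the event $B$ under $y$. By (1) and Lemma A.1(b), the function $2P_y(B\mid\cdot)-1-H(\sigma)$ has $L^1$ norm at most $3\delta$. It is bounded by 2, so its squared $L^2$ norm is at most $6\delta$. This proves (4). ∎

### A.3 THE MULTISCALE POINTER

*Proof of Theorem 4.2.* Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm on the support. Steps 1–4 hold for every support and labeling.

**Step 1: the total penalty is bounded.** Let $\Phi(\lambda)$ be the minimum of (2) with penalty $\lambda$. One base instruction shows that $0\le\Phi(\lambda_1)\le\log K+1$. Using $p^t$ as a candidate at penalty $\lambda_t/4$ gives
$$\Phi(\lambda_t/4)\le\Phi(\lambda_t)-\tfrac34\lambda_t|p^t|.$$
Since $\Phi\ge0$, summing over $t$ gives
$$\sum_t\lambda_t|p^t|\le\tfrac43(\log K+1). \tag{13}$$

**Step 2: residuals are nearly orthogonal to short programs.** Fix an event $B$. Let $r_t$ have entries $\mathbf 1[y_i\in B]-p^t(B\mid x_i)$. Suppose $p^t$ can be tilted on $B$ by $\eta T$ with $m$ additional instructions, counting the tilt. The new program is admissible, because tilts preserve supports.

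Hoeffding's lemma gives $\log(1-a+ae^{\theta})\le a\theta+\theta^2/8$ for $a\in[0,1]$. So the tilt increases the empirical log loss by at most $-\eta\langle r_t,T\rangle_n+\eta^2\|T\|_n^2/8$. Optimality of $p^t$ yields
$$\eta\langle r_t,T\rangle_n\le\frac{\eta^2}8\|T\|_n^2+\lambda_tm. \tag{14}$$

**Step 3: compare two encodings.** Let $q^t$ be the fits for the binary labeling of $\{i:y_i\in B\}$. Let $r'_t$ be their residuals for the event $\{1\}$. They too satisfy (13) and (14). Define
$$f_t=p^t(B\mid\cdot)-q^t(\{1\}\mid\cdot),\qquad a_t=\lambda_t\big(|p^t|+|q^t|+3\big).$$
Both residuals involve the same indicator. Hence $f_t=r'_t-r_t$ on the support. By (13), $\sum_ta_t\le C\log K$.

Take $s\le t$ and put $j=t-s$. Either $p^t$ or $q^t$ can be tilted by a multiple of $f_s$, by appending the programs $p^s$ and $q^s$, two reads and one tilt. The penalty for this is $4^{-j}a_s$. Apply (14) with $\eta=\pm2^{-j}$ to both fits and add the bounds:
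$$|\langle f_t,f_s\rangle_n|\le2^{-j}\big(\tfrac14\|f_s\|_n^2+2a_s\big).$$
The case $j=0$ gives $\|f_s\|_n^2\le\frac83a_s$. Substituting back gives $|\langle f_t,f_s\rangle_n|\le\frac83\,2^{-j}a_s$. Summing over all pairs,
$$\Big\|\sum_tf_t\Big\|_n^2\le8\sum_sa_s\le C\log K.$$
Dividing by $L$, we get
$$\big\|P_y(B\mid\cdot)-F(\{i:y_i\in B\})\big\|_n\le\frac{C\sqrt{\log K}}L. \tag{15}$$

**Step 4: empirical risk.** Let $\tilde h=\lfloor nh\rfloor/n$ with $h\in\mathcal H$. Take $T=\tilde h-p^t(B\mid\cdot)$ and $\eta=1$ in (14). This tilt needs three additional instructions. The residual of $\tilde h$ is $r_t-T$, and
$$\|r_t-T\|_n^2=\|r_t\|_n^2-2\langle r_t,T\rangle_n+\|T\|_n^2\ge\|r_t\|_n^2-6\lambda_t.$$
By convexity, the empirical Brier risk of $P_y(B\mid\cdot)$ exceeds that of $\tilde h$ by at most $6\cdot4^{-L}$. Rounding $h$ changes its risk by at most $2/n$.

**Step 5: pass to new queries.** By (13), the $L$ programs for any labeling have total size at most $S=C\,16^L\log K$. Our choice of $L$ gives $\log S\le C\log n$.

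On $n$ points, a rounded feature is determined by the $n^2$ comparisons $h(x_i)\ge j/n$. Sauer's lemma therefore allows at most $(n^2+1)^v$ restrictions. Any other instruction specifies a subset of $[K]$, at most three earlier instructions, and at most one of $2L$ step sizes. So each instruction has at most $e^{CV}$ possibilities on the sample.

It follows that each of these three classes has at most $e^{CSV}$ restrictions to any $n$ rows:

- the absolute differences appearing in (15), as both lists of programs and the event vary;
- the Brier losses of averaged programs, over all events;
- the Brier losses of rounded features, over all events.

For a countable class of $[0,1]$-valued functions with at most $N$ restrictions to any $n$ points, symmetrization and Massart's lemma bound the expected largest deviation between empirical and population means by $2\sqrt{2\log(2N)/n}$ (Mohri et al., 2018, Chapter 3). Here this is at most
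$$C\,4^L\sqrt{\frac{V\log K}n}\le C\sqrt{\log K}\,\Big(\frac Vn\Big)^{1/4}.$$

The empirical mean of an absolute value is at most its empirical norm. Thus (15) gives (5), since $L\ge c\log(n/V)$ and $(V/n)^{1/4}\le C/\log(n/V)$. Step 4 gives (6), since $4^{-L}\le(V/n)^{1/4}$. ∎

### A.4 CLOSURE UNDER COMPOSITION

*Proof of Theorem 4.3.* Suppose $g$ equals $g_0$ on $\{h=0\}$ and $g_1$ on $\{h=1\}$, where all four functions are Boolean.

The labelings given by $g$ and $g_0$ differ only on rows with $h=1$. At a query with $h(x)=0$, Lemma A.1(c) therefore gives
$$|F(g)-g|\le|F(g_0)-g_0|+F(h)+\xi,$$
and there $F(h)=|F(h)-h|$. At a query with $h(x)=1$, the same argument applies to $g_1$ and $F(1-h)$. There we have
$$F(1-h)\le|F(h)-h|+|F(h)+F(1-h)-1|.$$
Integrating and using Lemma A.1(b),
$$\operatorname{err}(g)\le\int\Big[(1-h)\,|F(g_0)-g_0|+h\,|F(g_1)-g_1|\Big]d\mu+\operatorname{err}(h)+25\delta. \tag{19}$$

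Let $E_j$ be the mean error on a uniformly random Boolean function of $h_1,\dots,h_j$. Lemma A.1(b) gives $E_0\le\delta$. Apply (19) with $h=h_j$. Both $g_0$ and $g_1$ are uniformly random functions of $h_1,\dots,h_{j-1}$, so they have the same mean error at each query. Hence
$$E_j\le E_{j-1}+\operatorname{err}(h_j)+25\delta.$$
This proves the claim for random $\Gamma$.

Next take $g_1=1-g_0$ in (19) and use Lemma A.1(b) again. This gives
$$\operatorname{err}(g_0\oplus h)\le\operatorname{err}(g_0)+\operatorname{err}(h)+26\delta.$$
For a fixed $\Gamma$ and a uniformly random $\Gamma'$, write $\Gamma=\Gamma'\oplus(\Gamma'\oplus\Gamma)$. Both terms are uniformly random. So the error on $\Gamma$ is at most $2E_k+26\delta$, which gives (7). ∎

### A.5 THE HIDDEN-COORDINATE PROBLEM

*Proof of Corollary 5.1.* (i) Choose $k$ distinct coordinates at random and a uniformly random function of them. By Theorem 4.3, the mean error on this target is at most $k\bar\varepsilon+(25k+1)\bar\delta$.

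With probability at least $1-n2^{-k}\ge1/2$, no support row agrees with the query on all $k$ coordinates. The query label is then a fair coin independent of the learner's input. So the mean error is at least $1/4$, and the claim follows.

(ii) Apply Theorem 4.2 to the class of coordinates, whose pseudo-dimension is at most $\log_2d$. For large $n$ we have $V\le\sqrt n$. Then (5) gives $\bar\delta=O(1/\log n)$. The true coordinate has zero risk, so (6) gives Brier risk $O(n^{-1/8})$. The Cauchy–Schwarz inequality gives the bound on $\bar\varepsilon$.

(iii) Code all coordinates and labels by $\pm1$. We first adapt the projection argument of Anonymous (2027, Lemma A.6). Let $\mathbf X$ be the $n\times d$ support matrix, and let $\Pi$ project onto its row space. A label-independent smoother predicts $\ell=(\mathbf X^\top w)_J$, with $w=w(\mathbf X,X)$. Since $\mathbb E|\Pi X|^2\le n$,
$$\mathbb E[\ell X_J]=\frac1d\,\mathbb E\langle\mathbf X^\top w,\Pi X\rangle\le(\mathbb E\,\ell^2)^{1/2}\sqrt{n/d}. \tag{20}$$

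Let $\hat Y\in[-1,1]$ be the learner's predicted mean, so that $\mathbb E[\hat YX_J]=1-2\bar\varepsilon$. For each support, choose weights by Theorem 4.1, using the larger of its incoherence and $1/n$. Put $\Delta^2=\mathbb E(\hat Y-\ell)^2$. The function $\psi(t)=t\log(e/t)$ is concave on $[0,1]$, so
$$\Delta^2\le C\big(\psi(\bar\delta)+\psi(1/n)\big)\log n.$$

The hypothesis forces $n\le d$. By (20),
$$1-2\bar\varepsilon\le(1+\Delta)\sqrt{n/d}+\Delta\le\sqrt{n/d}+2\Delta.$$
Thus $\Delta\ge\gamma/2$. For large $n$ this gives $\psi(\bar\delta)\ge c\gamma^2/\log n$, which implies the claim.

(iv) Use the probability weights of Proposition 3.1(i). Then $|\ell|\le1$ and $\mathbb E|\hat Y-\ell|\le2\bar\delta$. Apply (20). ∎

*Proof of Corollary 5.2.* Take $h_1,\dots,h_k$ in (7) to be the relevant coordinates, and average over the support. For fixed $k$, the right side tends to zero uniformly over $k$-juntas. Thresholding the predicted probability at $1/2$ at most doubles the error. ∎

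## B SCOPE AND LIMITATIONS

Incoherence is a maximum over labelings. A learner can be much more coherent on the tasks of one particular prior, and the lower bounds do not exclude this. Theorem 4.1 produces signed weights and does not assert that they are nonnegative.

At constant error, a factor $\log\log n$ separates the lower and upper bounds on incoherence. We do not claim that the dependence on $K$ in Theorem 4.2 is optimal. The learner in that theorem uses exhaustive search, and we do not show that Transformer pretraining finds it. Corollary 5.2 is a reduction, so it implies hardness only if learning juntas is hard. We report no experiments.
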